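# Estimation of very smooth regression functions by maxima of minima of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares estimate of Bagirov, Clausen and Kohler, which fits a maximum of minima of linear functions. It is a linear spline, and it was known to be rate optimal, up to a logarithmic factor, for smoothness $p\le 2$. We show that it can exploit arbitrarily high smoothness. Let the design be bounded in $\mathbb R^d$ and the response Sub-Gaussian. Suppose that the regression function is $p$-smooth, $p>2$, and that its Hessian has at least $s$ uniformly negative eigenvalues on the support of the design. With suitable numbers of linear functions, the expected $L_2$ error is then of order at most
$$\Big(\frac{\log(n)^3}{n}\Big)^{2/(2+\alpha+c_p)},\qquad \alpha=\frac{d-s}{2}+\frac sp,$$
where $c_p$ depends only on $p$. For strongly concave functions, and for all $p$-smooth functions if the design lies on a sphere, this is the minimax rate with the dimension increased by a constant depending only on $p$. For uniform approximation the exponent $\alpha$ cannot be improved. Assuming the Nikodym maximal conjecture, we also show that the class saturates in $L_2$ at the convex function $\|x\|^2$.

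*Key words and phrases:* Linear splines, max-min functions, nonparametric regression, rate of convergence, saturation, $L_2$ error.

*MSC subject classifications:* Primary 62G08; secondary 41A25

## 1 Introduction

**1.1 Scope of this paper.** Bagirov, Clausen and Kohler (2009) proposed to estimate a regression function by a maximum of minima of linear functions. For $p$-smooth functions with $p\le2$ they obtained the optimal rate $n^{-2p/(2p+d)}$ up to a logarithmic factor.

The restriction on $p$ looks unavoidable. A function that is linear on each of $N$ convex cells cannot approximate a strongly concave function better than to order $N^{-2/d}$ (Davydov (2012)). One therefore expects the estimate to *saturate* at the rate $n^{-4/(4+d)}$, however smooth the regression function is.

We show that this expectation is wrong. A max-min formula can have far more linear regions than linear functions, and it can use them to reproduce high order Taylor polynomials. How much is gained depends on the signature of the Hessian. Up to an additive constant in the exponent, every direction of strict concavity is approximated with the full order $p$, and every other direction with order $2$.

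**1.2 Regression estimation.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. An estimate $m_n$ is judged by its $L_2$ error $\int|m_n-m|^2d\mu$. Throughout we assume that
$$\mathbf E\exp(c_1Y^2)<\infty\quad\text{for some }c_1>0. \tag{1}$$

**1.3 Definition of the estimate.** Let $\mathcal F(K,L)$ consist of all functions
$$F(x)=\max_{k=1,\dots,K}\ \min_{l=1,\dots,L}\,(a_{k,l}\cdot x+b_{k,l}),\qquad a_{k,l}\in\mathbb R^d,\ b_{k,l}\in\mathbb R .$$
Since terms may be repeated, this class increases with $K$ and $L$. The estimate $m_n$ is a minimizer of $\sum_i|F(X_i)-Y_i|^2$ over $\mathcal F(K_n,L_n)$, truncated at $\pm c_2\log(n)$ for some $c_2>0$.

We use Theorem 1 of Bagirov, Clausen and Kohler (2009): if (1) holds, $m$ is bounded and $K_nL_n\le n^2$, then
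$$\mathbf E\int|m_n-m|^2d\mu\le c_3\,\frac{\log(n)^3K_nL_n}{n}+2\inf_{F\in\mathcal F(K_n,L_n)}\int|F-m|^2d\mu . \tag{2}$$

**1.4 Main results.** Let $f$ be $p$-smooth, $p>2$, with at least $s$ uniformly negative Hessian eigenvalues on a compact set. Theorem 1 approximates $f$ on this set with uniform error $\varepsilon$, using
$$\varepsilon^{-\alpha-c_p}\ \text{ linear functions},\qquad \alpha=\frac{d-s}2+\frac sp ,$$
where $c_p$ does not depend on $d$ or $s$. Theorem 2 shows that order $\varepsilon^{-\alpha}/\log(1/\varepsilon)$ linear functions are necessary in the worst case.

For bounded designs and strongly concave $p$-smooth regression functions, the unchanged estimate therefore attains, up to a logarithmic factor, the rate
$$n^{-2p/(2p+d+pc_p)}.$$
Curvature of the design can replace concavity. If $X$ lies on a sphere, the same rate holds for *every* $p$-smooth regression function. For an arbitrary bounded design it holds, with $c_p+1/2$ in place of $c_p$, once $\|X\|^2$ is added as one further covariate.

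Three limitations should be stated.

- Our $c_p$ is large, so the general bound improves on $n^{-4/(4+d)}$ only for large $s$. A simpler version of the construction improves on it for all $s\ge6$ (Remark 3).
- The matching lower bound for general $s$ concerns the supremum norm. Our $L_2$ lower bound in the convex case (Theorem 3) is conditional.
- As in (2), we analyze the global minimizer and make no claim about computing it.

**1.5 Discussion of related results.** The minimax rates are due to Stone (1982). Balázs (2026) constructs a tractable max-min estimate with a nearly optimal rate for Lipschitz functions. We know of no earlier rate for max-min estimates that uses smoothness above two.

Piecewise linear estimates with additions in their architecture are known to use higher smoothness. This holds for deep ReLU networks (Schmidt-Hieber (2020), Kohler and Langer (2021)) and, for $p<(d+3)/2$, for shallow ones (Yang and Zhou (2024)). The closest approximation result known to us is that of Davydov and Rabarison (2014). They approximate three times differentiable functions to order $N^{-6/(2d+1)}$ by *sums* of piecewise linear functions on several partitions, with $N$ cells in total. One of their constructions uses the eigenvectors of the Hessian, as we do. A max-min formula cannot add nonlinear terms, and it cannot share a term between different minima.

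We imitate addition by a device from depth-three Boolean circuits: the outer maximum guesses the values of the summands, and the inner minimum checks the guess (cf. Valiant (1983)). Splitting a polynomial into pieces that involve few blocks of variables is used for such circuits by Goldreich and Wigderson (2013). Encoding a smooth function by differences of Taylor polynomials goes back to Kolmogorov and Tikhomirov (1959).

The additional step here is to let a single minimum check a piecewise polynomial on many cells at once (Lemma 2), and to do so on a rapidly shrinking sequence of scales. This is what makes $c_p$ independent of the dimension.

**1.6 Notations.** Linear functions may have a constant term. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\nabla^2f$ for the Hessian, and $|E|$ for Lebesgue measure or cardinality. For an index set $I$, $w_I=(w_i)_{i\in I}$. A *grid of side $r$* is a translate of the partition of space into the cubes $r(z+[0,1)^s)$, $z\in\mathbb Z^s$.

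**1.7 Outline of the paper.** Section 2 contains the upper bounds and Section 3 the lower bounds. All proofs are in Section 4.

## 2 Analysis of the rate of convergence of the estimate

**Definition 1.** *Let $q=\lceil p\rceil-1$. A function $f:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if its partial derivatives of order at most $q$ are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$. It is $(s,\kappa)$-concave on $A$ if $\nabla^2f(x)$ has at least $s$ eigenvalues $\le-\kappa$ for every $x\in A$.*

The concave directions may vary with $x$. For $p>2$ put
$$b=\lceil q(p+1)\rceil,\quad M=\binom bq,\quad \gamma=\frac{(p-2)(p+1)}{p^2},\quad c_p=\gamma\Big(b+2M+2+\frac q2\Big),$$
and
$$k^*=\frac{d-s}2+\frac{s(p+2)}{2p^2}+\gamma\Big(b+2M+\frac32\Big),\qquad l^*=\frac{s(p-2)}{2p^2}+\gamma\,\frac{q+1}2 .$$
Then $k^*+l^*=\alpha+c_p$, and $c_p\to0$ as $p\downarrow2$.

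**Theorem 1.** *Let $p>2$, $C,\kappa,R>0$ and $0\le s\le d$. There is $\varepsilon_0>0$, depending only on $p,d,C,\kappa,R$, with the following property. If $A\subset[-R,R]^d$ is compact, $f$ is $(p,C)$-smooth and $(s,\kappa)$-concave on $A$, and $0<\varepsilon\le\varepsilon_0$, then some*
$$F\in\mathcal F\big(\lceil\varepsilon^{-k^*}\rceil,\lceil\varepsilon^{-l^*}\rceil\big)\quad\text{satisfies}\quad\sup_{x\in A}|F(x)-f(x)|\le\varepsilon .$$

Together with (2) this gives the rate of convergence. No density is required for $X$.

**Corollary 1.** *Assume (1) and $X\in A$ a.s. for a compact set $A$. Let $m$ agree on $A$ with a $(p,C)$-smooth function that is $(s,\kappa)$-concave on $A$, where $p>2$ and $\kappa>0$. Set*
$$\varepsilon_n=\Big(\frac{\log(n)^3}n\Big)^{1/(2+\alpha+c_p)},\qquad K_n=\lceil\varepsilon_n^{-k^*}\rceil,\qquad L_n=\lceil\varepsilon_n^{-l^*}\rceil .$$
*Then for $n\ge2$*
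$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot\Big(\frac{\log(n)^3}n\Big)^{2/(2+\alpha+c_p)} .$$

On a curved design the concavity assumption can be dropped.

**Corollary 2.** *Assume (1) and $X\in A$ a.s. for a compact set $A$. Let $m$ be any $(p,C)$-smooth function, $p>2$.*

*a) Suppose that some $(p,C')$-smooth function $\zeta$ vanishes on $A$, and that $\nabla^2\zeta$ has at least $s$ eigenvalues $\ge1$ at every point of $A$. Then the conclusion of Corollary 1 holds. In particular, if $A$ is contained in a sphere, the choice $s=d$ gives*
$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot\Big(\frac{\log(n)^3}n\Big)^{2p/(2p+d+pc_p)} .$$

*b) For arbitrary $A$, apply the estimate to the covariates $(X_i,\|X_i\|^2)\in\mathbb R^{d+1}$, with the parameters for dimension $d+1$ and $s=d$. Then the last bound holds with $c_p+1/2$ in place of $c_p$.*

**Remark 1.** For the uniform design on a cube and Gaussian noise, no estimate beats $n^{-2p/(2p+d)}$ in the minimax sense (Stone (1982)). This remains true for strongly concave functions. Indeed, for $p>2$ the Hessians of the perturbations used in the lower bound tend to zero, so they can be added to $-\|x\|^2$. On the sphere the minimax rate has $d-1$ in place of $d$. In both cases our bound loses only an additive constant in the dimension, whereas saturation would multiply the dimension by $p/2$.

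**Remark 2.** The values of $p$ and $s$ need not be known. For bounded $Y$, choose $(K_n,L_n)$ by splitting the sample, among the pairs of powers of two with product at most $n$. By Theorem 7.1 in Györfi et al. (2002), this costs a constant factor and an additive term $O(\log(n)^3/n)$.

**Remark 3.** For $2<p\le3$, Theorem 1 and Corollaries 1 and 2a) also hold, with other choices of $K$ and $L$, if $\alpha+c_p$ is replaced by
$$\alpha'=\frac d2-\Big(1-\frac2p\Big)\frac{\lfloor s/2\rfloor-2}{2}$$
and a constant factor is allowed in $KL$. Since $\alpha'<d/2$ for $s\ge6$, the rate $n^{-4/(4+d)}$ is already beaten for strongly concave functions in dimension six.

## 3 Lower bounds

The next theorem shows that both terms of $\alpha$ are needed, and that they add up.

**Theorem 2.** *Let $p>2$ and $0\le s\le d$. There are $c,C>0$ such that for every sufficiently small $\varepsilon$ there is a $(p,C)$-smooth function $f$, $(s,1)$-concave on $[0,1]^d$, with the following property. If $F=\max_k g_k$, where $g_k$ is a minimum of $L_k$ linear functions, and $|F-f|\le\varepsilon$ on $[0,1]^d$, then*
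$$\sum_kL_k\ge c\,\frac{\varepsilon^{-\alpha}}{\log(1/\varepsilon)} .$$

In $L_2$ a new difficulty appears: many minima might overshoot $f$ on one common set of small measure. This is a problem of Kakeya type.

For $E\subset\mathbb R^d$ let $N_\delta E(x)$ be the supremum of $|E\cap T|/|T|$ over all $\delta$-neighbourhoods $T\ni x$ of unit segments. We use the following hypothesis.

**(N)** For every $\sigma>0$ there is $C_\sigma$ such that $|\{N_\delta E\ge1/4\}|\le C_\sigma\delta^{-\sigma}|E|$ for all $0<\delta\le1$ and all measurable $E$.

It follows from the Nikodym maximal conjecture, which is equivalent to the Kakeya maximal conjecture (Tao (1999)). For $d=2$ it holds by Córdoba (1977). It is used only in the next theorem.

**Theorem 3.** *Let $d\ge2$ and assume (N). For every $\tau>0$ and all sufficiently small $\varepsilon$, every $F\in\mathcal F(K,L)$ with*
$$\int_{[0,1]^d}\big|F(x)-\|x\|^2\big|^2dx\le\varepsilon^2$$
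*has $K>\varepsilon^{-d/2+\tau}$, whatever the value of $L$.*

## 4 Proofs

The first lemma turns a sum of minima into a maximum of minima.

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_S$ be minima of linear functions, with $L$ linear functions in total. Let $\ell$ be linear, $\Phi=\ell+\sum_\nu\varphi_\nu$, $G\subset\mathbb R^d$ bounded and $\eta>0$. Put*
$$\mathcal T=\big\{(\eta\lfloor\varphi_\nu(x)/\eta\rfloor)_{\nu\le S}:x\in G\big\},\qquad g_t=\ell+\sum_\nu t_\nu+S\min_\nu(\varphi_\nu-t_\nu)\quad(t\in\mathcal T).$$
*Then each $g_t$ is a minimum of $L$ linear functions, $g_t\le\Phi$ everywhere, and $\max_{t\in\mathcal T}g_t\ge\Phi-S\eta$ on $G$.*

**Proof.** The first assertion is clear. The second holds because a minimum is at most the average. For $x\in G$ take the vector $t$ belonging to $x$. Then $\min_\nu(\varphi_\nu(x)-t_\nu)\ge0$ and $\sum_\nu t_\nu\ge\sum_\nu\varphi_\nu(x)-S\eta$. □

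The second lemma represents a discontinuous piecewise polynomial by one minimum, up to explicit quadratic terms. Only the variables on which the polynomials depend have to be resolved finely.

Write $x=(v,w)\in\mathbb R^{d-s}\times\mathbb R^s$. Given a grid of side $r$ in $\mathbb R^s$, let $Q(w)$ be the cube containing $w$ and $c(w)$ its centre. Call $w$ *central* if $|w_i-c_i(w)|\le r/4$ for all $i$.

**Lemma 2.** *Let $V\subset\mathbb R^{d-s}$ be a cube of side $\delta$ with centre $v_0$, and let $\mathcal Q$ be a finite set of cubes from a grid of side $r$. Let $I\subset\{1,\dots,s\}$ and $\delta^2\le a\le r^2$. For $Q\in\mathcal Q$ let $D_Q$ be a polynomial in $v$ and $w_I$ such that*
$$|D_Q|\le a,\qquad\|\nabla D_Q\|\le a/r,\qquad\|\nabla^2D_Q\|\le a/r^2\qquad\text{on }V\times Q .$$
*Put $\Lambda=44da/r^2$ and $\rho(w)=\sum_{i\notin I}(w_i-c_i(w))^2$. Then there is a minimum $\varphi$ of at most $|\mathcal Q|(4a/\delta^2)^{|I|/2}$ linear functions such that, for $v\in V$ and $Q(w)\in\mathcal Q$,*
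$$\varphi(x)-\big[D_{Q(w)}(x)+\Lambda\rho(w)-\Lambda\|w\|^2\big]\ \begin{cases}\le12d^2\delta^2&\text{always},\\ \ge-d\delta^2&\text{if $w$ is central}.\end{cases}$$

**Proof.** Let $n_0=\lceil\sqrt a/\delta\rceil\le2\sqrt a/\delta$. In each $Q\in\mathcal Q$ choose $n_0^{|I|}$ points $y$ as follows. For $i\notin I$, $y_i$ is the $i$-th coordinate of the centre of $Q$. For $i\in I$, $y_i$ runs through the midpoints of a division of the $i$-th edge into $n_0$ equal intervals. With $\bar y=(v_0,y)$ define the linear function
$$T_y(x)=D_Q(\bar y)+\nabla D_Q(\bar y)\cdot(x-\bar y)+\Lambda\|w-y\|^2-\Lambda\|w\|^2 ,$$
and let $\varphi$ be the minimum of all $T_y$. Denote by $E_y$ the difference between $T_y(x)$ and the bracket in the lemma.

First let $y\in Q(w)$. Then $\|w-y\|^2=\rho(w)+\|w_I-y_I\|^2$. Since $D_{Q(w)}$ depends only on $v$ and $w_I$, Taylor's formula gives
$$\big|E_y-\Lambda\|w_I-y_I\|^2\big|\le\frac a{2r^2}\big(\|v-v_0\|^2+\|w_I-y_I\|^2\big).$$
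As $a\le r^2$ and $\|v-v_0\|^2\le d\delta^2/4$, it follows that $E_y\ge-d\delta^2/8$. For the nearest $y$ we have $\|w_I-y_I\|^2\le dr^2\delta^2/(4a)$, and hence $E_y\le12d^2\delta^2$. This proves the upper bound.

Now let $w$ be central and $y\in Q'\neq Q(w)$. Put
$$\Delta=\|w-y\|^2-\rho(w)=\|w_I-y_I\|^2+\sum_{i\notin I}\big[(w_i-y_i)^2-(w_i-c_i(w))^2\big].$$
All summands are nonnegative, because $c_i(w)$ is the centre coordinate nearest to $w_i$. A coordinate in which $Q'$ and $Q(w)$ differ contributes at least $r^2/16$ if it belongs to $I$, and at least $r^2/2$ otherwise. So $\Delta\ge r^2/16$ and $\Delta\ge\|w_I-y_I\|^2$. Using $\delta\le r$ we get
$$E_y\ge\Lambda\Delta-2a-\frac ar\Big(\frac{\sqrt d\,r}2+\sqrt\Delta\Big)\ge\Big(\Lambda-(36+8\sqrt d)\frac a{r^2}\Big)\Delta\ge0 .$$
Together with the first case this proves the lower bound. □

**Proof of Theorem 1.** Constants in $O(\cdot)$ and $\asymp$ depend only on $p,d,C,\kappa,R$.

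*Step 1: Scales.* For a large integer $j$ put
$$h=2^{-j},\qquad\eta=h^p,\qquad\delta=\sqrt\eta .$$
Let $u_0=\lfloor j(p-2)/(2p)\rfloor$ and $u_l=\lfloor u_{l-1}/2\rfloor$, and let $J$ be the first index with $u_J=0$. Then $J=O(\log j)$. Set
$$h_l=2^{u_l}h,\qquad H=h_0,\qquad\Gamma=H^2/\eta .$$
Thus $h_J=h\ge\delta$, and
$$H\asymp\eta^{(p+2)/(2p^2)},\qquad \frac Hh\asymp\eta^{-(p-2)/(2p^2)},\qquad\Gamma\asymp\eta^{-\gamma}\asymp\Big(\frac Hh\Big)^{2(p+1)},\qquad\frac{H^p}{h^2}=O(h^{(p-2)/2}). \tag{3}$$

*Step 2: Boxes.* Choose $O(H^{-d})$ points $x_0\in A$ such that the balls of radius $H$ around them cover $A$. For each $x_0$ use orthonormal coordinates $(v,w)\in\mathbb R^{d-s}\times\mathbb R^s$ with origin $x_0$, in which the quadratic Taylor polynomial of $f$ at $x_0$ is
$$P_{-1}(x)=\ell(x)+U(v)-\sum_{i=1}^s\lambda_iw_i^2,\qquad\kappa/2\le\lambda_i=O(1).$$
Here $\ell$ is linear and $U$ is a quadratic form with bounded coefficients.

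For a shift $\xi=\sum_{l=0}^J\xi_lh_l/2$ with $\xi_l\in\{0,1\}^s$, the cubes of *level $l$* are $\xi+h_l(z+[0,1)^s)$, $z\in\mathbb Z^s$. These grids are nested.

Every $w$ is central at all levels for some $\xi$. Indeed, $h_{l'}/2$ is a multiple of $h_l$ for $l'<l$, so the grid of level $l$ depends only on $\xi_l,\dots,\xi_J$. We can therefore choose $\xi_J,\dots,\xi_0$ in this order, each time making $w$ central at the current level.

A *box* is a set $B=V\times Q_0$ that meets the ball of radius $H$ around $x_0$, where $V$ is a cube of side $\delta$ with centre $v_0\in(\delta/2)\mathbb Z^{d-s}$ and $Q_0$ is a cube of level $0$. The point $x_0$ and the shift $\xi$ are regarded as part of the box. Let $G(B)$ consist of those $(v,w)\in B$ for which all coordinates of $v-v_0$ are at most $\delta/4$ in absolute value and $w$ is central at all levels.

The sets $G(B)$ cover $A$. The number of boxes is
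$$O\big(H^{-d}\,2^{s(J+1)}(H/\delta)^{d-s}\big)\le j^{O(1)}H^{-s}\delta^{-(d-s)}. \tag{4}$$
Fix a box $B$. All its points are within distance $O(H)$ of $x_0$.

*Step 3: Taylor increments.* For a cube $Q\subset Q_0$ of level $l$, let $x_Q$ be the centre of $V\times Q$ and $P_Q$ the Taylor polynomial of $f$ of degree $q$ at $x_Q$. Put $D_{Q_0}=P_{Q_0}-P_{-1}$. For $l\ge1$ put $D_Q=P_Q-P_{Q^+}$, where $Q^+\supset Q$ has level $l-1$. Writing $Q_l(w)$ for the cube of level $l$ containing $w$, we obtain by telescoping
$$P_{-1}(x)+\sum_{l=0}^JD_{Q_l(w)}(x)=P_{Q_J(w)}(x)=f(x)+O(\eta)\qquad(x\in B). \tag{5}$$

Let $p'=\min\{p,3\}$. By Taylor's formula, the derivatives of $D_Q$ of order $k\le q$ at $x_Q$ are $O(H^{p'-k})$ for $l=0$ and $O(h_{l-1}^{p-k})$ for $l\ge1$. Set
$$a_0=c_4H^{p'},\qquad a_l=c_4h_{l-1}^p\quad(1\le l\le J).$$
Expand $D_Q$ into monomials in $x-x_Q$. If $c_4\ge1$ is large enough, every partial sum of this expansion satisfies the three bounds of Lemma 2 with $a=a_l$ and $r=h_l$. For large $j$ we also have $\eta\le a_l\le h_l^2$, by (3).

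Divide $\{1,\dots,s\}$ into $b$ possibly empty blocks of size at most $s/b+1$. Let $I_1,\dots,I_M$ be the unions of $q$ blocks, so that $|I_\nu|\le qs/b+q$. A monomial of degree at most $q$ involves at most $q$ blocks. Hence $D_Q=\sum_{\nu=1}^MD_{Q,\nu}$, where $D_{Q,\nu}$ is a partial sum depending only on $v$ and $w_{I_\nu}$.

For each $l$ and $\nu$ apply Lemma 2 to the cubes of level $l$ in $Q_0$ and the polynomials $D_{Q,\nu}$. Denote the resulting objects by $\varphi_{l,\nu}$, $\rho_{l,\nu}$ and $\Lambda_l=44da_l/h_l^2$. By (3),
$$\Lambda^*:=M\sum_{l=0}^J\Lambda_l=O\big(H^{p'-2}+Jh^{(p-2)/2}\big)\longrightarrow0\qquad(j\to\infty). \tag{6}$$

*Step 4: Removing the quadratic terms.* This is the only step that uses concavity. Fix a $1$-periodic $C^2$ function $\omega$ with $\omega(t)\ge t^2$ for $|t|\le1/2$ and $\omega(t)=t^2$ for $|t|\le1/4$. Put
$$\omega_{l,i}(t)=h_l^2\,\omega\big((t-c_{l,i})/h_l\big),$$
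where $c_{l,i}$ is the $i$-th coordinate of the centre of any cube of level $l$. Then $\omega_{l,i}''=O(1)$, and
$$\rho_{l,\nu}(w)\le\sum_{i\notin I_\nu}\omega_{l,i}(w_i), \tag{7}$$
with equality if $w$ is central at level $l$. Define
$$\psi_i(t)=(\Lambda^*-\lambda_i)t^2-\sum_{l=0}^J\ \sum_{\nu:\,i\notin I_\nu}\Lambda_l\,\omega_{l,i}(t).$$
By (6), $\psi_i''=-2\lambda_i+O(\Lambda^*)$. So for large $j$ each $\psi_i$ is concave with bounded second derivative.

For the $k$-th block, sum $\psi_i(w_i)$ over the indices $i$ in that block. Let $\chi_k$ be the minimum of the tangent planes of this sum at a lattice of spacing $\delta$ in the corresponding projection of $Q_0$. It differs from the sum by $O(\eta)$ on $B$ and uses $O(\Gamma^{s/(2b)+1/2})$ linear functions.

Let $\ell'$ be $\ell$ plus the tangent plane of $U$ at $v_0$. Then $\ell'=\ell+U+O(\eta)$ on $B$. Put
$$\Phi=\ell'+\sum_{k=1}^b\chi_k+\sum_{l,\nu}\varphi_{l,\nu}.$$
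Insert the estimates of Lemma 2. The terms $\pm\Lambda^*\|w\|^2$ cancel, and (5) and (7) give
$$\Phi\le f+O(J\eta)\ \text{ on }B,\qquad\Phi\ge f-O(J\eta)\ \text{ on }G(B). \tag{8}$$

*Step 5: Counting.* Apply Lemma 1 to $\Phi$ and $G(B)$, with $S=b+M(J+1)$ summands.

We first count the linear functions. For $l\ge1$ we have $u_{l-1}\le2u_l+1$, hence $a_l/\eta=O(2^{2pu_l})$. Also $a_l/\eta=O(\Gamma)$ for all $l$. Since $b\ge pq$, the number of linear functions in $\varphi_{l,\nu}$, $l\ge1$, is
$$O\Big((H/h_l)^s\,2^{pqsu_l/b}\,\Gamma^{q/2}\Big)=O\big((H/h)^s\Gamma^{q/2}\big).$$
The functions $\varphi_{0,\nu}$ and $\chi_k$ use $O(\Gamma^{qs/(2b)+q/2})$ linear functions. By (3) and $b\ge q(p+1)$, this obeys the same bound. In total there are
$$O\big(J(H/h)^s\Gamma^{q/2}\big) \tag{9}$$
linear functions.

Next we bound $|\mathcal T|$. On $B$ we have $\chi_k=O(H^2)$ and $\|w\|^2=O(H^2)$. So each of the $b+1$ integers $\lfloor\chi_k/\eta\rfloor$ and $\lfloor\|w\|^2/\eta\rfloor$ takes $O(\Gamma)$ values.

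On $G(B)$, Lemma 2 gives $\varphi_{l,\nu}=-\Lambda_l\|w\|^2+O(a_l)$, and $\Lambda_l\le1$ for large $j$. Once $\lfloor\|w\|^2/\eta\rfloor$ is known, only $O(a_l/\eta)$ values therefore remain for $\lfloor\varphi_{l,\nu}/\eta\rfloor$. Finally, $a_0/\eta=O(\Gamma)$, and $\sum_lu_l\le2u_0$ implies
$$\prod_{l=1}^J\frac{h_{l-1}^p}{\eta}\le\Big(\frac Hh\Big)^{2p}=O(\Gamma).$$
The constants contribute a factor $O(1)^S=j^{O(1)}$. Consequently
$$|\mathcal T|\le j^{O(1)}\,\Gamma^{\,b+1+2M}. \tag{10}$$

*Step 6: Gluing the boxes.* For each of the $2d$ facets of $B$ choose a linear function that equals $-C$ on the hyperplane of the facet and increases towards $B$ so steeply that it is at least $C$ on $G(B)$. This is possible because $G(B)$ has positive distance from the boundary of $B$.

Add these functions to each minimum $g_t$. By (8), Lemma 1 and $|f|\le C$, the new minima are at most $f+O(J\eta)$ on all of $\mathbb R^d$. Their maximum is at least $f-O(J\eta)$ on $G(B)$.

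Let $F$ be the maximum of all these minima over all boxes. Then $|F-f|\le c_5j2^{-jp}$ on $A$. By (3), (4), (9) and (10), $F\in\mathcal F(K,L)$ with
$$K\le j^{O(1)}\eta^{-k^*+\gamma/2},\qquad L\le j^{O(1)}\eta^{-l^*+\gamma/2}.$$
Take the smallest $j$ with $c_5j2^{-jp}\le\varepsilon$. Then $\eta=\varepsilon^{1+o(1)}$ and $j^{O(1)}=\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Since $\gamma>0$, the assertion follows. □

**Proof of Corollary 1.** We may take $m$ equal to the given smooth function everywhere, so $m$ is bounded. For large $n$ we have $\varepsilon_n\le\varepsilon_0$ and $K_nL_n\le4\varepsilon_n^{-\alpha-c_p}\le n^2$. By (2) and Theorem 1, the expected error is at most
$$4c_3\frac{\log(n)^3}n\,\varepsilon_n^{-\alpha-c_p}+2\varepsilon_n^2=(4c_3+2)\,\varepsilon_n^2 .$$
The finitely many remaining $n$ are absorbed in the constant, because $m_n$ is truncated. □

**Proof of Corollary 2.** The function $f=m-\lambda\zeta$ agrees with $m$ on $A$. At each $x\in A$ there is an $s$-dimensional subspace on which the quadratic form $\nabla^2\zeta(x)$ is at least $\|\cdot\|^2$. For $\lambda=dC+1$, the form $\nabla^2f(x)$ is at most $-\|\cdot\|^2$ on this subspace. So $f$ is $(s,1)$-concave on $A$ by the min-max principle, and Corollary 1 applies.

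For a sphere with centre $z$ and radius $r$ take $\zeta(x)=\|x-z\|^2-r^2$. For b) take $\zeta(x,t)=\|x\|^2-t$ on $\mathbb R^{d+1}$, which gives $\alpha=1/2+d/p$. In both cases multiply $\zeta$ by a smooth cutoff that equals one near the support of the design. □

**Proof of Remark 3.** Use the boxes of Step 2 with $H=h$ and level $0$ only. There are $O(\eta^{-\alpha})$ of them. Since $p\le3$, we have $f=P_{-1}+O(\eta)$ on each box.

Split $w$ into two blocks of size at most $\lceil s/2\rceil$, and define $\chi_1,\chi_2$ as in Step 4 with $\psi_i(t)=-\lambda_it^2$. They use $O(\Gamma^{\lceil s/2\rceil/2})$ linear functions, where now $\Gamma=\eta^{-(1-2/p)}$. For $S=2$, the function $g_t$ of Lemma 1 depends only on $t_1-t_2$, which takes $O(\Gamma)$ values. Step 6 then gives error $O(\eta)$ with
$$KL=O\big(\eta^{-\alpha}\Gamma^{1+\lceil s/2\rceil/2}\big)=O(\eta^{-\alpha'}).$$
The rates follow from (2) as before. □

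**Proof of Theorem 2.** Write $x=(v,w)\in\mathbb R^{d-s}\times\mathbb R^s$. Let $f_0$ be smooth with compact support and equal to $\|v\|^2-\|w\|^2$ near $[0,1]^d$. Put $h=1/\lfloor(4\varepsilon)^{-1/p}\rfloor$ and divide $[0,1]^d$ into $h^{-d}$ cubes $Q$ with centres $x_Q=(v_Q,w_Q)$.

Fix a smooth $\psi$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. For signs $\sigma_Q$ set
$$f=f_0+4\varepsilon\sum_Q\sigma_Q\,\psi\big((x-x_Q)/h\big).$$
Since $4\varepsilon\le h^p$, this function is $(p,C)$-smooth for a fixed $C$. The perturbation has Hessian $O(h^{p-2})$, so $f$ is $(s,1)$-concave on $[0,1]^d$ for small $\varepsilon$.

The *test points* of $Q$ are the points $(v,w_Q)$ in $x_Q+[-h/4,h/4]^d$ with $v\in v_Q+4\sqrt\varepsilon\,\mathbb Z^{d-s}$. Every cube has the same number of test points. Their total number is
$$N\asymp h^{-d}(h/\sqrt\varepsilon)^{d-s}\asymp\varepsilon^{-\alpha}.$$
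For a function $g$ let $\mathcal Q(g)$ be the set of cubes containing a test point at which $g>f_0$.

We first choose the signs. The sets $\{\ell>f_0\}$ with $\ell$ linear have VC dimension at most $d+2$ (Theorem 9.5 in Györfi et al. (2002)). By Sauer's lemma, the minima $g$ of $L$ linear functions produce at most $(N+1)^{(d+2)L}$ different sets $\mathcal Q(g)$.

Put $t=(d+2)\log_2(N+1)+3$ and draw the signs independently and uniformly. Consider the event that, for some $L$ and some such $g$, the set $\mathcal Q(g)$ has at least $tL$ elements, all with positive sign. Its probability is at most $\sum_{L\ge1}2^{-3L}=1/7$. With probability at least $1/2$, at least half of the signs are positive. Fix signs for which the first event fails and the second holds.

Now let $F=\max_kg_k$ be as in the theorem. At the test points of a negative cube, $g_k\le f_0-3\varepsilon$. So $\mathcal Q(g_k)$ contains only positive cubes, and $|\mathcal Q(g_k)|<tL_k$.

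At each test point of a positive cube $Q$, some $g_k$ satisfies $g_k\ge f-\varepsilon>f_0$, and then $Q\in\mathcal Q(g_k)$. The same $k$ cannot serve two test points $(v,w_Q)$ and $(v',w_Q)$ of $Q$. Otherwise concavity of $g_k$ would give, at their midpoint,
$$g_k\ge f+\tfrac14\|v-v'\|^2-\varepsilon\ge f+3\varepsilon ,$$
contradicting $g_k\le f+\varepsilon$. Hence
$$N/2\le\sum_k|\mathcal Q(g_k)|\le t\sum_kL_k ,$$
which proves the theorem. □

**Proof of Theorem 3.** Here $c$ denotes positive constants depending only on $d$. Suppose that $K\le\varepsilon^{-d/2+\tau}$. Let $g_k$ be the minima in $F$ and put $e_k(x)=g_k(x)-\|x\|^2$. Concavity of $g_k$ gives, for $0\le t\le1$,
$$e_k((1-t)x+ty)\ge(1-t)e_k(x)+te_k(y)+t(1-t)\|x-y\|^2. \tag{11}$$

The sets $C_k=\{x\in[0,1]^d:e_k(x)\ge-2\varepsilon\}$ are convex. By Chebyshev's inequality their union has measure at least $3/4$. Hence those with $|C_k|\ge1/(4K)$ cover a set $W$ with $|W|\ge1/2$. Each such $C_k$ has diameter at least $cK^{-1/d}$. By John's theorem it also contains a ball of radius $\varrho=c/K$, with centre $z_k$, say.

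Let $x$ belong to such a $C_k$. Choose $y\in C_k$ so that $x'=(y+z_k)/2$ satisfies
$$r:=\|x'-x\|\ge\operatorname{diam}(C_k)/4\ge\varrho/2 .$$
The ball of radius $\varrho/4$ around $x'$ lies in $C_k$, and its points have distance at least $r/2$ from $x$. Apply (11) to $x$ and these points, with $1/4\le t\le3/4$. For small $\varepsilon$ we obtain
$$e_k\ge\tfrac3{64}r^2-2\varepsilon\ge c\,\varepsilon^{1-2\tau/d}$$
on the $\varrho/16$-neighbourhood of the middle half of the segment $[x,x']$. This neighbourhood therefore lies in
$$E=\{z\in[0,1]^d:F(z)-\|z\|^2\ge c\,\varepsilon^{1-2\tau/d}\},$$
and Chebyshev's inequality gives $|E|=O(\varepsilon^{4\tau/d})$.

Extend the segment beyond $x'$ to a length $r'\in[r,2r)$ that is a power of two. Then $E$ fills at least a quarter of the $\varrho/16$-neighbourhood of the extended segment, and this neighbourhood contains $x$. Only $O(\log(2K))$ values of $r'$ occur, and $c/K\le\varrho/(16r')\le1$. Applying (N) after rescaling by each $r'$, we find
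$$\tfrac12\le|W|=O\big(\log(2K)\,K^\sigma\,\varepsilon^{4\tau/d}\big).$$
For $\sigma=4\tau/d^2$ the right-hand side tends to zero as $\varepsilon\to0$. This is a contradiction. □
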